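\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}{\mathcal{IP}}
\newcommand{\lp}{\mathcal{LP}}
\newcommand{\gcr}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ifr}[1]{\mathit{IFR}(#1, x^\circ)}
\newcommand{\inv}[1]{\mathit{Inv}(#1, x^\circ)}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of the Gomory Corner Bound\\ for Inverse Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
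\noindent Lyu, Nosrat, and Schaefer expressed the inverse-feasible region of the
linear program (LP) relaxation of an integer program (IP) in terms of those of
its Gomory corner relaxations (GCRs). Their theorem implies that the inverse
GCRs bound the inverse IP at least as tightly as the inverse LP does. We give a
short proof that uses only elementary linear algebra. It needs no Smith normal
form, shortest paths, LP duality, or simplex method. The same proof shows that
the bases containing one fixed set of columns suffice.
\end{abstract}

\section{Introduction}

Inverse optimization starts from a feasible solution $x^\circ$ and asks which
objective vectors make it optimal. These vectors form the \emph{inverse-feasible
region}, and the \emph{inverse problem} seeks the one nearest to a target. Ahuja
and Orlin \cite{Ahuja} showed that inverse linear programs (LPs) are
polynomially solvable under the $L_1$ and $L_\infty$ norms. Inverse integer
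programs (IPs) are harder. Schaefer \cite{Schaefer} formulated them as very
large LPs, and Bulut and Ralphs \cite{Bulut} proved that a decision version of
the mixed integer case is coNP-complete.

Relaxing an IP yields an upper bound on the optimal value of its inverse. Gomory
\cite{Gomory} studied the relaxation, now called the Gomory corner relaxation
(GCR), that keeps integrality and lets the variables of a basis take either
sign. Ho\c{s}ten and Thomas \cite{Hosten} determined which such relaxations are
bounded under a generic objective. Lyu et al.\ \cite[Theorem~1]{Lyu} proved that
an objective makes $x^\circ$ optimal for the LP relaxation exactly when, for
some feasible basis, it makes $x^\circ$ optimal for the GCR with total reduced
cost zero. Hence the best inverse GCR bound is never worse than the inverse LP
bound.

The proof of Lyu et al., the only one we know of, imports two tools. The first
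is the reduction of the GCR to a shortest path problem on a finite group through
the Smith normal form \cite{Richard}. The second is the theorem that an LP with
an optimal solution has a feasible basis with nonnegative reduced costs. Because
of degeneracy, that theorem is usually proved with an anticycling rule such as
Bland's \cite{Bland}, with Farkas' lemma, or by perturbation, as in Forsgren and
Wright \cite{Forsgren}.

We use neither tool. We discard nonnegativity constraints for as long as
$x^\circ$ stays optimal, and we show that the freed variables contain a basis.
The ingredients are classical. Conforti et al.\ \cite{Conforti} used minimal
subsystems to prove Farkas' lemma (see also von Stengel \cite[\S 10]{Stengel}).
Splitting a linear dependence by sign comes from Radon's proof of Helly's
theorem \cite{Radon}, and shrinking a support is the standard proof of
Carath\'eodory's theorem \cite{Caratheodory}. We write out every step, so no
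proof below depends on a cited result. This paper makes two contributions:
\begin{itemize}
  \item In \S\ref{sec:lemma} and \S\ref{sec:main}, we prove
  \cite[Theorem~1]{Lyu} at full strength, with no assumption of boundedness,
  nondegeneracy, or genericity.
  \item In \S\ref{sec:fewer}, we deduce from the same proof that a subfamily of
  the feasible bases, chosen without reference to the objective, suffices. This
  includes the single-basis result \cite[Theorem~2]{Lyu}, which previously had a
  separate proof.
\end{itemize}

\section{Gomory Corner Relaxations That Preserve Optimality}

\subsection{Defining the Forward and Inverse Problems}

Let $A \in \Z^{m \times n}$ have rank $m$, and let $b \in \Z^m$. A subscript
$S \subseteq [n] := \{1, \dots, n\}$ selects columns of $A$ or components of a
vector, and $\supp x := \{j \mid x_j \neq 0\}$. Call $S$ \emph{independent} if
the columns of $A_S$ are linearly independent. A \emph{basis} is an independent
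set $B$ of size $m$, and $N$ always denotes $[n] \setminus B$. Let $\cB$ be the
set of \emph{feasible} bases, those with $A_B^{-1} b \geq \zero$. For
$d \in \R^n$, the IP, its LP relaxation, and its GCR at $B$ are
\begin{align*}
  \ip^d &: \quad \min \{ d\tr x \mid Ax = b,\ x \geq \zero,\ x \in \Z^n \}, \\
  \lp^d &: \quad \min \{ d\tr x \mid Ax = b,\ x \geq \zero,\ x \in \R^n \}, \\
  \gcr^{B,d} &: \quad \min \{ d\tr x \mid Ax = b,\ x_N \geq \zero,\ x \in \Z^n \}.
\end{align*}
We write $z(\cdot)$ for optimal values. The \emph{reduced costs} at $B$, indexed
by $N$, are given by $\bar d_N\tr := d_N\tr - d_B\tr A_B^{-1} A_N$. Eliminating
$x_B$ gives
\begin{equation} \label{eq:cost}
  d\tr x = d_B\tr A_B^{-1} b + \bar d_N\tr x_N \qquad \text{whenever } Ax = b.
\end{equation}

Throughout, fix $x^\circ \in \Z^n_+$ with $Ax^\circ = b$, a target $c \in \R^n$,
and a possibly weighted $L_p$ norm. For $\mathcal{P} \in \{\ip, \lp, \gcr^B\}$,
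the region $\ifr{\mathcal{P}}$ consists of all $d \in \R^n$ such that $x^\circ$
is optimal for $\mathcal{P}^d$. The problem $\inv{\mathcal{P}}$ minimizes
$\lVert d - c \rVert_p$ over this region.

\subsection{Finding a Basis by Discarding Constraints} \label{sec:lemma}

Lemma \ref{lem:basis} is a form of the classical LP optimality conditions. We
prove it directly.

\begin{lemma} \label{lem:basis}
Let $d \in \ifr{\lp}$, and let $S \subseteq \supp x^\circ$ be independent. Then
$d \in \ifr{\gcr^B}$ for some basis $B \supseteq S$.
\end{lemma}

\begin{proof}
Call $I \subseteq [n]$ \emph{sufficient} if $d\tr h \geq 0$ for every
$h \in \ker A$ with $h_I \geq \zero$. The set $Z := \{ j \mid x^\circ_j = 0 \}$
is sufficient: if $h \in \ker A$ and $h_Z \geq \zero$, then
$x^\circ + \varepsilon h$ is feasible for $\lp$ for small $\varepsilon > 0$.
Choose an inclusion-minimal sufficient set $I \subseteq Z$. By minimality, for
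each $i \in I$ there is $h^i \in \ker A$ with
\[
  d\tr h^i < 0 \qquad \text{and} \qquad
  h^i_j \geq 0 \ \text{ for all } j \in I \setminus \{i\}.
\]

We claim that the restrictions $h^i_I$, $i \in I$, are linearly independent.
Otherwise, $\sum_{i \in I} \lambda_i h^i_I = \zero$ with some $\lambda_i > 0$.
Then $g := \sum_{\lambda_i > 0} \lambda_i h^i \in \ker A$ satisfies $d\tr g < 0$
and
\[
  g_j = \sum_{\lambda_i > 0} \lambda_i h^i_j
      = \sum_{\lambda_i < 0} |\lambda_i| \, h^i_j
  \qquad \text{for all } j \in I.
\]
At least one of these two sums omits the index $i = j$, so $g_j \geq 0$. This
contradicts the sufficiency of $I$.

The vectors $h^i_I$ therefore span $\R^I$, so each $x \in \R^n$ agrees on $I$
with some $h \in \ker A$. Since $Ax = A(x - h)$, the columns outside $I$ span
the column space $\R^m$. As $S$ is independent and disjoint from $I$, it extends
to a basis $B$ disjoint from $I$. Every feasible solution $x$ for $\gcr^B$ then
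has $x - x^\circ \in \ker A$ and $(x - x^\circ)_I = x_I \geq \zero$. Thus,
$d\tr x \geq d\tr x^\circ$.
\end{proof}

\begin{example} \label{ex:main}
Take the constraints $x_1 + 2x_2 = 3$ and $x_3 + x_4 = 0$, with
$x^\circ = (1,1,0,0)\tr$ and $d = (1,2,1,0)\tr$. On $\ker A$ we have
$d\tr h = h_3$, so $Z = \{3,4\}$ shrinks to $I = \{3\}$. The proof extends
$S = \{2\}$ to $B = \{2,4\}$. The other extension, $\{2,3\}$, has the same basic
solution, but its GCR is unbounded.
\end{example}

\section{Upper Bounds on the Inverse IP Optimal Value}

\subsection{Inverse GCR Bounds Dominate the Inverse LP Bound} \label{sec:main}

Proposition \ref{prop:gap} identifies the total reduced cost of $x^\circ$ with
its LP optimality gap. Its proof uses the same integer direction as
\cite[Proposition~1]{Lyu}, written in the original variables.

\begin{proposition} \label{prop:gap}
If $B \in \cB$ and $d \in \ifr{\gcr^B}$, then
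$\bar d_N\tr x^\circ_N = d\tr x^\circ - z(\lp^d)$.
\end{proposition}

\begin{proof}
Let $\Delta := |\det A_B|$ and $j \in N$. Adding $\Delta$ to $x^\circ_j$ and
subtracting the integer vector $\Delta A_B^{-1} A_j$ from $x^\circ_B$ preserves
feasibility for $\gcr^B$ and changes the cost by $\Delta \bar d_j$. Thus,
$\bar d_N \geq \zero$. By \eqref{eq:cost}, the LP optimum is attained at the
feasible point with $x_N = \zero$, so $z(\lp^d) = d_B\tr A_B^{-1} b$. Now apply
\eqref{eq:cost} to $x^\circ$.
\end{proof}

We can now prove the theorem of Lyu et al. We place the reduced cost condition
inside the union to show that $N$ depends on $B$.

\begin{theorem}[{\cite[Theorem~1]{Lyu}}] \label{thm:main}
For every feasible solution $x^\circ$ for $\ip$,
\[
  \ifr{\lp} = \bigcup_{B \in \cB}
  \big\{ d \in \ifr{\gcr^B} \;\big|\; \bar d_N\tr x^\circ_N = 0 \big\}.
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:gap}, the set in braces equals
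$\ifr{\gcr^B} \cap \ifr{\lp}$ for every $B \in \cB$. By Lemma \ref{lem:basis},
it therefore suffices to find an independent $S \subseteq \supp x^\circ$ such
that every basis containing $S$ is feasible.

Among the feasible solutions for $\lp$ supported within $\supp x^\circ$, choose
$v$ with minimal support $S$. If $S$ were dependent, some $h \in \ker A$
supported within $S$ would have a negative component. Moving from $v$ along $h$
until a positive component first vanishes would then shrink the support. Thus,
$S$ is independent, and every basis $B \supseteq S$ has
$A_B^{-1} b = v_B \geq \zero$.
\end{proof}

\begin{corollary} \label{cor:bound}
We have
$z(\inv{\lp}) \geq \min_{B \in \cB} z(\inv{\gcr^B}) \geq z(\inv{\ip})$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} gives
$\ifr{\lp} \subseteq \bigcup_{B \in \cB} \ifr{\gcr^B}$. The union lies in
$\ifr{\ip}$ because each $\gcr^B$ relaxes $\ip$ and $x^\circ$ is feasible for
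$\ip$.
\end{proof}

\begin{remark}
Suppose one takes for granted, as \cite{Lyu} does, that each $d \in \ifr{\lp}$
admits $B \in \cB$ with $\bar d_N \geq \zero$. Then Theorem \ref{thm:main} needs
only Proposition \ref{prop:gap} and one more line: by \eqref{eq:cost}, every
feasible solution for $\gcr^B$ costs at least
$d_B\tr A_B^{-1} b = z(\lp^d) = d\tr x^\circ$. Lemma \ref{lem:basis} and the
choice of $v$ serve to avoid quoting that fact.
\end{remark}

\subsection{Obtaining a Bound from Fewer Bases} \label{sec:fewer}

The set $S$ in the proof of Theorem \ref{thm:main} does not depend on $d$.
Theorem \ref{thm:fewer} uses this to reduce the number of inverse GCRs needed to
match or improve the inverse LP bound.

\begin{theorem} \label{thm:fewer}
Let $s := |\supp x^\circ|$ and $r := \operatorname{rank} A_{\supp x^\circ}$.
Theorem \ref{thm:main} and Corollary \ref{cor:bound} remain true when $\cB$ is
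replaced by a suitable subfamily $\cB^\circ$ of at most $\binom{n-s}{m-r}$
bases, which depends only on $A$ and $x^\circ$. If $B \in \cB$ and
$x^\circ_B > \zero$, one may take $\cB^\circ = \{B\}$.
\end{theorem}

\begin{proof}
Extend the set $S$ from the proof of Theorem \ref{thm:main} to a maximal
independent subset $T$ of $\supp x^\circ$, so $|T| = r$. Let $\cB^\circ$ consist
of the bases containing $T$. Each contains $S$ and is therefore feasible. By the
maximality of $T$, each has its other $m - r$ indices outside $\supp x^\circ$,
which gives the count. Lemma \ref{lem:basis} applied to $T$ and Proposition
\ref{prop:gap} give the equality in Theorem \ref{thm:main}, and the corollary
follows as before. For the last claim, apply Lemma \ref{lem:basis} to $B$
itself.
\end{proof}

\noindent\textbf{Example \ref{ex:main} Revisited.} Here $s = 2$ and $r = 1$, so
two bases suffice. Taking $T = \{2\}$ gives the bases $\{2,3\}$ and $\{2,4\}$.
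The feasible solutions for their GCRs are
$x^\circ + k(2,-1,0,0)\tr \pm l(0,0,-1,1)\tr$ with $k, l \in \Z_+$, where the
plus sign belongs to $\{2,3\}$. Hence
\begin{align*}
  \ifr{\gcr^{\{2,3\}}} &= \{ d \mid 2d_1 \geq d_2,\ d_4 \geq d_3 \}, \\
  \ifr{\gcr^{\{2,4\}}} &= \{ d \mid 2d_1 \geq d_2,\ d_3 \geq d_4 \}.
\end{align*}
At both bases $\bar d_N\tr x^\circ_N = d_1 - d_2/2$, so
$\ifr{\lp} = \{ d \mid 2d_1 = d_2 \}$. No single basis suffices. Every basis $B$
contains some $j \in \{3,4\}$, and the $j$th unit vector lies in $\ifr{\lp}$ but
makes $\gcr^B$ unbounded.

\section{Conclusion}

The comparison between inverse GCRs and the inverse LP relaxation follows from
two minimal choices. A minimal support inside $\supp x^\circ$ tells us which
variables to make basic, and a minimal sufficient set outside $\supp x^\circ$
tells us which to keep nonbasic. Some basis respects both choices, and any such
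basis is feasible and keeps $x^\circ$ optimal. Integrality of $A$ is used only
to clear denominators in Proposition \ref{prop:gap}.

\end{document}
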